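# Tensors with Constant Error Bound Exponents in Quadratic Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Fix the tensor of a quadratic complementarity problem, with symmetric slices, and let the matrix and the vector vary over all solvable instances. Let $1/\nu$ be the supremum of the exponents for which all these instances have a natural residual error bound on compact sets. We ask what a small $\nu$ says about the tensor. If $t$ is the mode-1 rank, then $\nu\ge t+1$, and this is sharp. If $t\le2$, then $\nu\le 2^t$. If $t\ge3$, then $\varrho/1000\le\nu\le2\cdot9^{6\varrho+3}$, where $\varrho$ is the number of products of linear forms needed to write the quadratic part when one quadratic form is given for free. Both linear and exponential growth in $\varrho$ occur. This classifies the families of tensors that admit an exponent independent of the dimension and of the remaining data.

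**Keywords** error bound, quadratic complementarity problem, multilinear rank, tensor rank

**Mathematics Subject Classification (2000)** 90C33; 15A69

## 1 Introduction

A quadratic complementarity problem (QCP) is given by a third order tensor $\mathcal A$, a matrix $B$ and a vector $c$ [1]. It reduces to a linear complementarity problem (LCP) when $\mathcal A=0$, and it models, among other things, three person games [2].

Every solvable LCP has a local Lipschitz error bound via the natural residual [3,4]. For QCPs only fractional exponents can be expected. Explicit ones come from effective Łojasiewicz inequalities [5–7], and they decay exponentially in the dimension $n$. For instance, Pham and Nguyen [8] obtain $1/(3\cdot6^{3n-2})$ for the natural residual.

Hu, Wang and Huang [9] brought the structure of the tensor into these estimates. For the standard violation measure they obtain the exponent
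$$\max\Big\{\frac1{3\cdot6^{3n+2k}},\ \frac1{2\cdot9^{3n+k-1}}\Big\},$$
where $k$ is either the number of nonzero entries of $\mathcal A$ or its smallest multilinear rank. They propose constant exponents for structured QCPs as a further topic. Exponents independent of the dimension are known for some other quadratic systems: a fixed number of convex quadratic inequalities [10], one quadratic equation on a polytope [11], and the trust region subproblem [12].

These results all pass from structure to an error bound. This article studies the opposite direction. In LCP theory, matrices are classified by what holds for every vector. We ask, in the same way: *if a tensor has a good exponent for every $B$ and $c$, must it have low rank, and which rank is the relevant one?*

Let $1/\nu(\mathcal A)$ be the supremum of the exponents that are valid on compact sets for all solvable QCPs with tensor $\mathcal A$. Take the slices of $\mathcal A$ symmetric, let $t$ be its mode-1 rank, and let $\varrho$ be its rank modulo one quadratic form (Definition 2.2). We prove that
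$$t+1\le\nu(\mathcal A)\le2^t\quad\text{if }t\le2,\qquad \max\Big\{t+1,\frac{\varrho}{1000}\Big\}\le\nu(\mathcal A)\le2\cdot9^{6\varrho+3}\quad\text{if }t\ge3 .$$
Thus just two structures give a constant exponent: two arbitrary quadratic forms, or one arbitrary form together with boundedly many products of linear forms. The usual lower bounds for such exponents come from particular examples, as in [6,7]. Ours hold for each individual tensor, with no genericity assumption. We know of no earlier result of this kind.

The article is organized as follows. Section 2 contains definitions and known tools. Section 3 proves the upper bounds. Section 4 proves the lower bounds: the bound $t+1$ is in Section 4.1, a method for placing degenerate solutions in a QCP with prescribed tensor is developed in Sections 4.2 and 4.3, and the rank bound and the classification are in Section 4.4. Section 5 contains final remarks.

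## 2 Preliminaries

Let $Q(x):=\mathcal Ax^2$ have components $\sum_{j,k}a_{ijk}x_jx_k$, and let $F(x):=Q(x)+Bx+c$. The solution set and the natural residual are
$$S:=\{x\in\mathbb R^n: x\ge0,\ F(x)\ge0,\ x^{\mathsf T}F(x)=0\},\qquad r(x):=\|\min\{x,F(x)\}\|.$$
We assume $a_{ijk}=a_{ikj}$, since symmetrizing does not change $F$. Let $V$ be the space of quadratic forms spanned by the components of $Q$. Then $t:=\operatorname{rank}_1(\mathcal A)$ equals $\dim V$, and also the dimension of the span of $Q(\mathbb R^n)$.

**Definition 2.1** The number $\nu=\nu(\mathcal A)$ is the infimum of all $N\ge1$ with the following property. For every $B,c$ with $S\neq\emptyset$ and every compact $K\subset\mathbb R^n$, there is $\kappa>0$ such that
$$\operatorname{dist}(x,S)\le\kappa\, r(x)^{1/N}\quad\text{for all }x\in K.\tag{1}$$

**Definition 2.2** The *reduced rank* $\varrho=\varrho(\mathcal A)$ is the least integer such that
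$$Q(x)=q(x)u_0+\sum_{j=1}^{\varrho}\ell_j(x)\ell_j'(x)u_j\tag{2}$$
for a quadratic form $q$, linear forms $\ell_j,\ell_j'$ and vectors $u_j$.

Equivalently, $V$ lies in the span of one quadratic form and $\varrho$ products of linear forms. Hence $\varrho\ge t-1$. Also, $\varrho$ is at most the tensor rank of $\mathcal A$, and so at most its number of nonzero entries.

We write $q(\cdot,\cdot)$ and $Q(\cdot,\cdot)$ for the associated symmetric bilinear maps. Restriction to a subspace of codimension $h$ lowers the rank of a quadratic form by at most $2h$. The letter $C$ denotes positive constants that may depend on the data.

**Lemma 2.1** ([3]) The distance from a point to the solution set of a feasible linear system is at most a constant times the violation of the system. By Cramer's rule, the constant can be taken as $C/\Delta$. Here $\Delta$ is the least absolute value of a nonzero minor of the coefficient matrix, and $C$ depends only on the size of this matrix and a bound for its entries.

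**Lemma 2.2** ([5]) If $f$ is a real polynomial of degree at most $4$ in at most $d$ variables and $f(0)=0$, then $|f|^{1-1/R}\le C\|\nabla f\|$ near $0$, where $R=4\cdot9^{d-1}$.

**Lemma 2.3** ([13]) After a linear change of variables, a pair of real quadratic forms is a direct sum of pairs of the following types:

(a) zero pairs, and pairs whose first form is nonsingular;

(b) $\big(2\sum_{i=1}^jz_iy_i,\ 2\sum_{i=1}^jz_iy_{i+1}\big)$ with $j\ge1$;

(c) $\epsilon\big(\sum_{i+i'=j+2}y_iy_{i'},\ \sum_{i+i'=j+1}y_iy_{i'}\big)$, where $1\le i,i'\le j$ and $\epsilon=\pm1$.

**Lemma 2.4** (Tverberg [14]) Any family of at least $(k+1)(d-1)+1$ points in $\mathbb R^k$ can be split into $d$ groups whose convex hulls have a common point.

**Lemma 2.5** (cf. [15]) If every nontrivial combination of linear maps $T_1,\dots,T_k$ has rank at least $k$, then $T_1u,\dots,T_ku$ are linearly independent for some $u$.

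*Proof* Choose $u$ to maximize the dimension $j$ of their span, and suppose $j<k$. After recombining the maps, $T_1u,\dots,T_ju$ are independent and $T_ku=0$. Some $T_kv$ lies outside their span. Then $u+\epsilon v$ contradicts maximality for small $\epsilon\ne0$. ∎

## 3 Error Bounds via Rank Decomposition

We begin with a necessary condition for the failure of an error bound. Its proof is a smooth variational argument in the manner of [16].

**Lemma 3.1** Let $\Omega$ be a polytope, $G$ a polynomial map, $\phi:=\|G\|$ and $N\ge2$. Suppose that $Z:=\Omega\cap G^{-1}(0)$ is nonempty and that no bound $\operatorname{dist}(\cdot,Z)\le C\phi^{1/N}$ holds on $\Omega$. Then there are an affine subspace $U$ and a sequence in $U$, converging to a zero of $G$, along which
$$\phi>0,\qquad\|\nabla\phi\|=o(\phi^{1-1/N}),\qquad\nabla^2\phi\succeq-o(1)I.\tag{3}$$
The derivatives are those of $\phi|_U$.

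*Proof* There is a sequence of points $a\in\Omega\setminus Z$ along which $\sigma:=\phi(a)^{1/N}$ and $\delta:=\operatorname{dist}(a,Z)$ satisfy $\eta:=2\sigma/\delta\to0$. In particular $\sigma\to0$. Let $y$ minimize
$$\phi(y)^{1/N}+\eta\sqrt{\|y-a\|^2+\sigma^2}$$
on $\Omega$. Comparison with $a$ gives $\phi(y)^{1/N}\le\sigma$ and, eventually, $\|y-a\|\le\delta/2+\sigma<\delta$. Thus $0<\phi(y)\to0$.

Along a subsequence, the points $y$ converge and lie in the relative interior of one face. Let $U$ be its affine hull. The second summand has gradient of norm at most $\eta$ and Hessian at most $(\eta/\sigma)I$. The optimality conditions on $U$ give
$$\tfrac1N\phi^{1/N-1}\|\nabla\phi\|\le\eta,\qquad\tfrac1N\phi^{1/N-1}\nabla^2\phi\succeq\nabla^2(\phi^{1/N})\succeq-\eta\,\phi^{-1/N}I.$$
Since $N\ge2$, (3) follows. ∎

**Lemma 3.2** Let $M_0,M_1$ be symmetric matrices, where $M_0$ has at most one negative eigenvalue, counted with multiplicity. There are $\theta\in\{1,2\}$ and $C$ such that, for all $y$ and all small $\mu>0$,
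$$\theta\,y^{\mathsf T}M_0y+\mu\,y^{\mathsf T}M_1y\le C\|(M_0+\mu M_1)y\|^2/\mu .$$

*Proof* The assertion is invariant under congruence, so we use Lemma 2.3. At most one block of $M_0$ has a negative eigenvalue. It suffices to show that this block admits one value of $\theta$ and that the other blocks admit both. On a block, write $\alpha:=y^{\mathsf T}M_0y$ and $\beta:=\mu y^{\mathsf T}M_1y$.

Type (a) admits both values. In type (b), $M_0$ has $j$ negative eigenvalues, so $j=1$. Then $\alpha+\beta=2z_1(y_1+\mu y_2)$ is twice a product of two entries of the vector on the right side, and $\theta=1$ works.

In type (c), the entries of that vector are $\epsilon f_i$, where $f_i:=y_{i+1}+\mu y_i$ and $y_{j+1}:=0$. The hypothesis leaves only $j\le3$, or $j=4$ with $\epsilon=1$. Direct expansion gives
$$\begin{aligned}
j=1:&\quad \alpha=0,\quad\beta=\epsilon f_1^2/\mu;\\
j=2:&\quad \alpha+\beta=\epsilon(f_1^2-\mu^2y_1^2),\quad 2\alpha+\beta=2\epsilon f_1f_2/\mu;\\
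j=3:&\quad \alpha+\beta=\epsilon(2f_1f_3/\mu+\mu y_2^2),\quad 2\alpha+\beta=\epsilon(2f_1f_3+f_2^2-y_3^2)/\mu;\\
j=4:&\quad \alpha+\beta=2f_1f_4/\mu+f_2^2-\mu^2y_2^2 .
\end{aligned}$$
The blocks without negative eigenvalues are those with $j=1$ or $(j,\epsilon)=(2,1)$, and they admit both values. Take $\theta=2$ for $(2,-1)$ and $(3,1)$, and $\theta=1$ for $(3,-1)$ and $(4,1)$. ∎

**Theorem 3.1** Let $S\ne\emptyset$ and let $K$ be compact. Then (1) holds for some $\kappa$ with $N=2\cdot9^{6\varrho+3}$. If $t\le2$, it holds with $N=2^t$.

The case $t=0$ is Robinson's [4], and the case $t=1$ also follows from Luo and Sturm [11].

*Proof* *Reduction to polytopes.* Write $Q=\sum_jq_ju_j$, using either (2) or a basis of $V$, and put $G(x,w):=(q_j(x)-w_j)_j$. It suffices to prove
$$\operatorname{dist}(\cdot,Z)\le C\|G\|^{1/N}\ \text{ on every polytope }\Omega\text{ with }Z=\Omega\cap G^{-1}(0)\neq\emptyset.\tag{4}$$
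Indeed, take a box containing $\hat x:=(x,(q_j(x))_j)$ for all $x\in K$, and put $L(x,w):=\sum_jw_ju_j+Bx+c$. For $I\subseteq\{1,\dots,n\}$, let $\Omega_I$ be the part of the box where
$$x\ge0,\quad L\ge0,\quad x_i=0\ (i\in I),\quad L_i=0\ (i\notin I).$$
The set $Z_I:=\Omega_I\cap G^{-1}(0)$ projects into $S$. Consider those $x\in K$ with $\{i:x_i\le F_i(x)\}=I$. For them, $\hat x$ violates each constraint of $\Omega_I$ by at most $r(x)$.

If $Z_I=\emptyset$, compactness bounds $r$ away from zero on these points, which gives (1) for them. Otherwise, Lemma 2.1 gives a point of $\Omega_I$ within $Cr(x)$ of $\hat x$. At this point $\|G\|\le Cr(x)$, and (4) yields (1).

For $t=0$, (4) is trivial. In the other cases suppose that (4) fails. Apply Lemma 3.1, restrict $G$ to $U$, and move the origin to the limit point.

*The case $t=1$.* By (3), $\nabla G(0)=0$. So $G$ is a quadratic form and $|G|\le C\|\nabla G\|^2$, contrary to (3) with $N=2$.

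*The case $t=2$.* After passing to a subsequence and rotating $G=(g_0,g_1)$, we have $G/\phi\to(1,0)$. Put $\mu:=g_1/g_0\to0$. By (3), $\nabla g_0(0)=0$. Moreover, $\nabla^2\phi$ differs from $(g_0\nabla^2g_0+g_1\nabla^2g_1)/\phi$ by a matrix of rank at most one. Hence, by (3), $g_0$ is a quadratic form with at most one negative eigenvalue.

Write $g_j(y)=\hat y^{\mathsf T}M_j\hat y$ with $\hat y=(y,1)$, and put $v:=(M_0+\mu M_1)\hat y$. All entries of $v$ but the last form the vector $\frac12(\nabla g_0+\mu\nabla g_1)=o(\phi^{3/4})$. Since $\hat y^{\mathsf T}v=(1+\mu^2)g_0$, the last entry is also $o(\phi^{3/4})$. Now
$$g_0\le C\|M_0\hat y\|^2\le C(\|v\|+|\mu|)^2,$$
so $\phi^{1/2}\le C|\mu|$. Changing the sign of $g_1$ if necessary, we have $\mu>0$ along a subsequence. Lemma 3.2 gives $(\theta+\mu^2)g_0\le C\|v\|^2/\mu=o(\phi)$, a contradiction.

*The decomposition (2).* The first component of $G$ is $q+\ell_0$, with $q$ a quadratic form and $\ell_0$ a linear form on $U$. Each other component depends on three linear forms. The common kernel $E$ of all these linear forms, including $\ell_0$, has codimension at most $h:=3\varrho+1$.

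Choose a $q$-orthogonal splitting $E=E_+\oplus E_-\oplus E_0$ on whose parts $q$ is positive definite, negative definite and zero. Let $U'$ be the $q$-orthogonal complement of $E_+\oplus E_-$ in $U$. Then $E_0$ has codimension at most $h$ in $U'$. Since $q(E_0,E)=0$, the subspace $E_1:=\{y\in E_0:q(y,U)=0\}$ has codimension at most $h$ in $E_0$.

The map $G$ is invariant under translations by $E_1$. Thus, in suitable linear coordinates,
$$\phi^2=f(\|y_+\|,\|y_-\|,y'),\qquad y_\pm\in E_\pm,\quad y'\in U'/E_1,$$
where $f$ is a polynomial of degree at most $4$ in at most $2h+2=6\varrho+4$ variables. It is even in each of the first two, so the gradients of $\phi^2$ and $f$ have equal norms at corresponding points. Lemma 2.2 gives $\phi^{1-2/R}\le C\|\nabla\phi\|$ with $R=4\cdot9^{6\varrho+3}=2N$. This contradicts (3). ∎

## 4 Necessity of Low Rank

In this section the tensor is given, and we choose $B$ and $c$ to produce a very degenerate solution. For linear maps $X,Y$, we write $YQX$ for the map $y\mapsto YQ(Xy)$.

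### 4.1 The Mode-1 Rank

**Lemma 4.1** Let $X$ be invertible, and let $Y$ be an isomorphism from a subspace containing $Q(\mathbb R^n)$ onto $\mathbb R^k$. Let $G$ be the sum of $YQX$ and an affine map, with an isolated zero $\bar y$. If a curve $y(s)\to\bar y$ satisfies $\|y(s)-\bar y\|\ge|s|$ and $G(y(s))=O(s^N)$, then $\nu\ge N$.

*Proof* Let $\mathbf e$ be the vector of all ones. The map $F(x):=Y^{-1}G(\bar y+X^{-1}(x-\mathbf e))$ has quadratic part $Q$. Near $\mathbf e$ we have $r(x)=\|F(x)\|$ and $\operatorname{dist}(x,S)=\|x-\mathbf e\|$. Now test (1) along the curve. ∎

**Lemma 4.2** Let $P:\mathbb R^d\to\mathbb R^a$ have linearly independent quadratic forms as components. There are a linear map $X:\mathbb R^a\to\mathbb R^d$, injective if $a\le d$, and an invertible $Y$ such that
$$YPX(s,s^2,\dots,s^a)=(s^2,s^3,\dots,s^{a+1})+O(s^{a+2}).$$

*Proof* Take a polynomial curve $u(s)$ through points whose images under $P$ span $\mathbb R^a$. The components of $P(u(s))$ are independent polynomials, so their Wronskian is nonzero somewhere, say at $s=0$. Write $u(s)=u_1+su_2+\cdots$. Then the coefficients of $s^2,\dots,s^{a+1}$ in $P(su_1+\dots+s^au_a)$ form a basis. This is an open condition, so the $u_i$ can be taken independent if $a\le d$. Let $X$ have columns $u_i$, and let $Y$ send that basis to the standard one. ∎

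**Proposition 4.1** Every tensor satisfies $\nu\ge t+1$.

*Proof* Let $t\ge1$. Apply Lemma 4.2 to $Q$, viewed as a map into the span of its values, and extend $X,Y$ to automorphisms of $\mathbb R^n$. Then $YQX=(P_1,\dots,P_t,0,\dots,0)$. Put
$$G:=(P_1-y_2,\ \dots,\ P_{t-1}-y_t,\ P_t,\ y_{t+1},\ \dots,\ y_n).$$
By the implicit function theorem, the common zeros near $0$ of the components other than $P_t$ form a curve $y(s)=(s,\dots,s^t,0,\dots,0)+O(s^{t+2})$ with $y_1=s$. On it, $P_t=s^{t+1}+O(s^{t+2})$. So $0$ is an isolated zero, and Lemma 4.1 applies. ∎

**Example 4.1** Let $1\le t\le n$ and $Q(x)=x_1(x_1,\dots,x_t,0,\dots,0)$. Then $\varrho=t-1$ and $\nu=t+1$.

By compactness, it suffices to verify (4) with $N=t+1$ near a point $(\bar x,\bar w)\in Z$. For fixed $z$, consider the linear system
$$\Lambda(z):\qquad(x,w)\in\Omega,\quad x_1=z,\quad w_i=zx_i\quad(i\le t),$$
whose solutions lie in $Z$. The minors of its coefficient matrix have degree at most $t$ in $z$, and those of its augmented matrix have degree at most $t+1$. For small $\theta:=|z-\bar x_1|>0$, the nonzero ones are therefore at least $\theta^t/C$ and $\theta^{t+1}/C$ in absolute value, respectively.

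Let $y=(x,w)\in\Omega$ be near $(\bar x,\bar w)$, with $z=x_1$ and $\phi=\|G(y)\|$. Lemma 2.1 for $\Lambda(\bar x_1)$ gives $\operatorname{dist}(y,Z)\le C(\phi+\theta)$, so we may assume $\theta>0$. If $\Lambda(z)$ is feasible, the same lemma gives $\operatorname{dist}(y,Z)\le C\phi/\theta^t$.

If it is infeasible, take a minimal infeasible subsystem. Its Farkas multipliers can be chosen as minors up to sign, hence bounded, and they combine the right sides into a nonzero minor of the augmented matrix. Thus $\theta^{t+1}\le C\phi$. In both cases, combining with the first estimate gives $\operatorname{dist}(y,Z)\le C\phi^{1/(t+1)}$.

**Example 4.2** Let $Q(x)=(x_1^2,\dots,x_t^2,0,\dots,0)$. Again $\varrho=t-1$. The classical chain $G=(y_1^2-y_2,\dots,y_{t-1}^2-y_t,\ y_t^2,\ y_{t+1},\dots,y_n)$ (cf. [6,7]) and Lemma 4.1 give $\nu\ge2^t$.

### 4.2 Model Systems

A homogeneous quadratic map $P$ is a *degeneration* of $Q$, written $P\trianglelefteq Q$, if it is a limit of maps $YQX$ with $X,Y$ linear. This relation is transitive and is preserved by limits in $P$ and by direct sums. Put $\Pi_b(\zeta,p):=\zeta p$ for $(\zeta,p)\in\mathbb R\times\mathbb R^b$.

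**Definition 4.1** A *model of size $(d,k)$* is a polynomial map $G=(g,H):\mathbb R^d\to\mathbb R\times\mathbb R^{k-1}$ of degree at most two such that $G(0)=0$, the derivative of $(y_1,H)$ at $0$ is surjective, and $g$ is a quadratic form that is positive definite on the kernel of this derivative.

For a model, and for small $s$, the problem
$$\gamma(s):=\min\{g(y):H(y)=0,\ y_1=s\}\tag{5}$$
restricted to a fixed small neighbourhood of $0$ has a unique minimizer $y(s)$. By the implicit function theorem, this persists under small changes of all coefficients of $G$, and $y(s)$ and $\gamma(s)$ are analytic in $s$ and these coefficients. The model has *length* $a\ge1$ if, for each $i=1,\dots,a$, some coordinate of $y(s)$ vanishes to order exactly $i$.

The next theorem transfers a model to the given tensor and multiplies its length. The stability argument is the one familiar from versal unfoldings [17].

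**Theorem 4.1** Let a model have size $(d,k)$, length $a$ and quadratic part $P$. Let $b\ge0$ satisfy
$$\gamma(s)=O(s^{a(b+1)+1}),\qquad P\oplus\Pi_b\trianglelefteq Q,\qquad d+b\le n,\qquad d-k\le n-t .$$
Then $\nu+1\ge a(b+1)$.

*Proof* Let $N$ be the largest even integer not exceeding $a(b+1)$. We may assume $N\ge2$. Let $\zeta$ be a coordinate of $y$ that has order $a$ along $y(s)$. Introduce variables $p\in\mathbb R^b$ and $w\in\mathbb R^{n-d-b}$, and set $p_{b+1}:=0$. For a tuple $\ell=(\ell_0,\dots,\ell_b)$ of affine functions of $y$, put
$$G_\ell(y,p,w):=\big(g+\ell_0+\zeta p_1,\ \ H,\ \ (p_j-\ell_j-\zeta p_{j+1})_{j=1}^b,\ \ w\big).$$
The map $G_0$ is a model of size $(n,n-d+k)$ with the same function $\gamma$. The quadratic part $P^+$ of $G_\ell$ does not depend on $\ell$, and $P^+\trianglelefteq P\oplus\Pi_b\trianglelefteq Q$.

Eliminating $p$ and $w$ from problem (5) for $G_\ell$ leaves the original constraints and the objective $g+\sum_{j=0}^b\zeta^j\ell_j$. Hence the derivative of the optimal value with respect to $\ell$, at $\ell=0$, is
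$$\ell\longmapsto\sum_{j=0}^b\zeta(y(s))^j\,\ell_j(y(s)).$$
Its range contains a function of order $aj+i$ for all $0\le j\le b$ and $0\le i\le a$. So the map sending $\ell$ to the Taylor polynomial of degree $N$ of the optimal value is a submersion at $0$. Its value there is $0$.

By the implicit function theorem, for every quadratic map $\tilde P$ close enough to $P^+$ there are small $\ell$ and $\epsilon>0$ such that $\tilde G:=G_\ell-P^++\tilde P$ has optimal value
$$\tilde\gamma(s)=\epsilon s^N+O(s^{N+1}).$$
Let $\tilde y(s)\in\mathbb R^n$ be the minimizer. Then $\tilde y(0)$ is a zero of $\tilde G$. A nearby zero with first coordinate $s$ gives $0\ge\tilde\gamma(s)$. Since $N$ is even, $s=0$, and uniqueness of the minimizer shows that this zero is $\tilde y(0)$. Thus $\tilde y(0)$ is isolated, and $\|\tilde G(\tilde y(s))\|=O(s^N)$.

Finally, since $n-d+k\ge t$, some subspace $W$ of dimension $n-d+k$ contains $Q(\mathbb R^n)$. Isomorphisms are dense, so we may take $\tilde P=YQX$ with $X$ and $Y:W\to\mathbb R^{n-d+k}$ invertible. Lemma 4.1 gives $\nu\ge N$. ∎

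We need two families of models.

**Lemma 4.3** (a) If the components of $P$ are $a\ge1$ independent quadratic forms, then some degeneration of $P$ is the quadratic part of a model of size $(a,a)$ and length $a$ with $\gamma\equiv0$.

(b) For each $d\ge4$ there is a model of size $(d,3)$ and length $d-3$ with $\gamma\equiv0$.

(c) For each $d\ge4$ there is a model of size $(d,3)$ and length $d-3$ with $\gamma=O(s^{2d-4})$, whose quadratic part is $(p_1-y_1^2,\ p_2,\ y_1^2)$ with $p_1$ positive semidefinite.

*Proof* For (a), use Lemma 4.2 and take $g=0$ and $H_j=(YPX)_j-y_{j+1}$ for $j<a$. Then $y_j(s)=s^j+O(s^{a+2})$.

The other two models encode equality in the Cauchy–Schwarz inequality. Let $l:=d-2$, $y=(s,v,x_1,\dots,x_l)$, $u:=1+v$ and $x_0:=1-v$. Take $\delta=0$ for (b) and $\delta=1$ for (c), and put
$$\xi:=(x_0,\dots,x_{l-1},\delta x_l),\qquad\xi':=(x_1,\dots,x_l,0),$$
$$g:=\|\xi'\|^2-s^2,\qquad H_1:=\xi^{\mathsf T}\xi'-us,\qquad H_2:=\|\xi\|^2-u^2-g=s^2-4v-(1-\delta)x_l^2.$$
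The linear parts of $H_1,H_2$ are $x_1-s$ and $-4v$, so this is a model. For $\delta=1$ its quadratic part has the stated form. With $\eta:=s/u$, we have on $H=0$
$$(1+\eta^2)\,g=\|\xi'-\eta\xi\|^2\ge\sum_{i=0}^{l-1}(x_{i+1}-\eta x_i)^2.\tag{6}$$

Consider the analytic curve through $0$ given by
$$s=u\eta,\qquad x_i=x_0\eta^i,\qquad(1-v)^2\sum_{i=0}^{l-1}\eta^{2i}=(1+v)^2.$$
It can be parametrized by $s$, and on it $g=H_1=0$ and $H_2=\delta x_l^2$. For $\delta=0$, this and (6) give $\gamma\equiv0$. For $\delta=1$, a correction of size $O(s^{2l})$ makes the curve feasible for (5), so $0\le\gamma=O(s^{2l})$.

In both cases, (6) shows that the minimizer satisfies $x_i=x_0\eta^i+O(s^l)$. Hence the model has length $l-1=d-3$. ∎

### 4.3 Degenerations and the Reduced Rank

Let $J_z:=Q(z,\cdot)$ and $m:=\max_z\operatorname{rank}J_z$. Then $m\le t$. The first lemma splits off the map $\Pi_b$.

**Lemma 4.4** Suppose that $YQ(z)=0$ and $YJ_zX=0$. Then $YQX\oplus\Pi_b\trianglelefteq Q$ whenever
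$$0\le b\le\operatorname{rank}J_z-\operatorname{rank}(YJ_z)-\operatorname{rank}(J_zX)-1.$$

*Proof* Modulo $Q(z)$ and the range of $J_zX$, the space $J_z(\ker YJ_z)$ has dimension at least $b$. So there are $X':\mathbb R^b\to\ker YJ_z$ and $Y':\mathbb R^n\to\mathbb R^b$ with $Y'Q(z)=0$, $Y'J_zX=0$ and $2Y'J_zX'=I$. For $x=\zeta z+\epsilon^2Xy+\epsilon^3X'p$,
$$Q(x)=\zeta^2Q(z)+2\epsilon^2\zeta J_zXy+2\epsilon^3\zeta J_zX'p+\epsilon^4Q(Xy)+O(\epsilon^5).$$
Hence $(\epsilon^{-4}YQ(x),\ \epsilon^{-3}Y'Q(x))\to(YQ(Xy),\ \zeta p)$. ∎

The second lemma finds prescribed forms inside forms of high rank. The use of Tverberg's theorem is borrowed from work on quantum error correction and joint numerical ranges [18,19].

**Lemma 4.5** Let $V_0$ be a $k$-dimensional space of quadratic forms whose nonzero members have rank at least $2k(k+1)d$. Then $V_0$ has a basis $q_1,\dots,q_k$ with the following property. For all forms $p_1,\dots,p_k$ on $\mathbb R^d$ with $p_1$ positive definite, there is a linear map $X$ such that $q_1\circ X$ is a positive multiple of $p_1$ and $q_j\circ X=p_j$ for $j\ge2$.

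*Proof* Start with any basis. Choose vectors $f_1,\dots,f_{(k+1)d}$ successively, mutually orthogonal for all $q_j$, so that all functionals $q_j(f_i,\cdot)$ are independent. This is possible by Lemma 2.5, because every nonzero member of $V_0$ still has rank at least $k$ on the common kernel of the earlier functionals.

Apply Lemma 2.4 to the points $(q_j(f_i))_j\in\mathbb R^k$. It gives groups $I_1,\dots,I_d$, with convex weights $\alpha_i$ in each group, that represent one point $v$. Let $X_0$ have the columns $\sum_{i\in I_h}\sqrt{\alpha_i}f_i$, and let $A_j$ be the matrix of $q_j$. Then $X_0^{\mathsf T}A_jX_0=v_jI$, and the $kd$ rows of the matrices $X_0^{\mathsf T}A_j$ are independent. Therefore $X\mapsto(X^{\mathsf T}A_jX)_j$ is a submersion at $X_0$ into the $k$-tuples of symmetric matrices.

Change the basis of $V_0$ so that $v=0$ or $v=(1,0,\dots,0)$. Choose coordinates on $\mathbb R^d$ in which $p_1$ has matrix $I$. The image of the submersion then contains $(\theta p_1,\epsilon p_2,\dots,\epsilon p_k)$ for some $\theta,\epsilon>0$. Rescaling $X$ finishes the proof. ∎

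Let $\tau_k$ be the largest integer such that some $k$-dimensional subspace of $V$ has all its nonzero members of rank at least $\tau_k$. Put $\tau_k=0$ if $k>t$. The tangent space argument below is standard in the study of tensor ranks, see [20]. Products of maximal slice ranks also appear in [21].

**Lemma 4.6** $\varrho\le3\tau_2+m\tau_5$.

*Proof* We first find $V'\subseteq V$ of codimension at most four that lies in the span of $m\tau_5$ products. If $t\le4$, take $V'=0$.

Otherwise, the semialgebraic cone $\Sigma:=\{q\in V:\operatorname{rank}q\le\tau_5\}$ meets every five-dimensional subspace nontrivially. The subspaces containing a given line have codimension $t-5$ in the Grassmannian, so $\dim\Sigma\ge t-4$. Thus $\Sigma$ contains a smooth manifold of dimension at least $t-4$ on which the rank is constant. Let $V'$ be its tangent space at a point $q_0$.

Along a smooth curve $q_s$ in this manifold, each $x_0\in\ker q_0$ extends to a smooth curve $x_s\in\ker q_s$. Differentiating $q_s(x_s)=0$ shows that every $q\in V'$ vanishes on $\ker q_0$. Choose a basis with $e_i\in\ker q_0$ for $i>\tau_5$, and let $\pi$ be the projection onto the first $\tau_5$ coordinates. For $q\in V'$,
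$$q(x)=q(x)-q(x-\pi x)=\sum_{i\le\tau_5}x_i\,q(e_i,2x-\pi x).$$
For each $i$, the functionals $q(e_i,\cdot)$ span a space of dimension at most $m$. This gives the required $m\tau_5$ products.

In a complement of $V'$, the forms of rank at most $\tau_2$ span a subspace of codimension at most one, by the definition of $\tau_2$. So the complement is spanned by one arbitrary form and at most three forms of rank at most $\tau_2$. Each of the latter is a combination of $\tau_2$ squares. ∎

### 4.4 The Rank Bound and the Classification

**Theorem 4.2** If $t\ge3$, then $\nu\ge\varrho/1000$.

*Proof* By Proposition 4.1, $\nu>t\ge m$ and $\nu\ge4$. The conclusion of Theorem 4.1 therefore implies $a(b+1)\le\frac54\nu$. Fix $z$ with $\operatorname{rank}J_z=m$. In any basis $e_1,\dots,e_n$ we have $Q(x)=\sum_ix_iJ_{e_i}x$, so
$$\varrho\le\sum_{i=1}^n\operatorname{rank}J_{e_i}.\tag{7}$$

*Case 1: $m>n/4$.* Put $\sigma:=\max_w\min_{\lambda\in\mathbb R}\operatorname{rank}J_{w-\lambda z}\le m$. We can extend $z$ to a basis by vectors $e_i$ with $\operatorname{rank}J_{e_i}\le\sigma$. By (7),
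$$\varrho\le n(\sigma+1)\le4m(\sigma+1).$$
If $\sigma<16$, then $\varrho\le64\nu$.

Otherwise let $a:=\lfloor\sigma/8\rfloor\ge2$, and let $w$ attain $\sigma$. Every nontrivial combination of $J_w,J_z$ has rank at least $\sigma$, and so rank at least two modulo any subspace of dimension at most $2a$. Repeated use of Lemma 2.5 gives $u_1,\dots,u_a$ such that the $2a$ vectors $J_wu_i,J_zu_i$ are independent modulo $J_zz$ and $J_zw$.

Let $X$ have the columns $w,u_1,\dots,u_a$. Let $Y:\mathbb R^n\to\mathbb R^a$ send the $J_wu_i$ to the standard basis and annihilate $J_zz$, $J_zw$ and all $J_zu_i$. The components of $YQX$ are independent, as their mixed terms in $w$ and $u_i$ show. Lemma 4.4 applies with $b:=m-2a-2\ge m/2$, and $a+b\le n$. Lemma 4.3(a) and Theorem 4.1 give $am/2\le\frac54\nu$. Since $\sigma+1\le12a$, we obtain $\varrho\le48am\le120\nu$.

*Case 2: $m\le n/4$ and $t>n/2$.* By (7), $\varrho\le nm$. If $m<6$, then $\varrho\le10\nu$. Let $m\ge6$.

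The space $V_1:=\{q\in V:q(z,\cdot)=0\}$ has dimension $t-m\ge n/4$. Extend a basis of $\ker J_z$ by $m$ vectors, and split these into three groups of size at least $\lfloor m/3\rfloor$. Deleting one group at a time gives three coordinate subspaces. Any two basis vectors lie together in one of them, so a form vanishing on all three is zero.

Hence there are $a:=\lceil(t-m)/3\rceil\ge n/12$ members of $V_1$ that are independent on one of the three subspaces. Let $X$ parametrize this subspace, and write these members as $YQ$. Then $YJ_z=0$ and $\operatorname{rank}(J_zX)\le m-\lfloor m/3\rfloor$. Lemma 4.4 applies with $b+1:=\lfloor m/3\rfloor\ge m/4$, and $a+b\le n$. Lemma 4.3(a) and Theorem 4.1 give $nm/48\le\frac54\nu$, so $\varrho\le60\nu$.

*Case 3: $m\le n/4$ and $t\le n/2$.* We bound the two terms in Lemma 4.6. Below we always have $d\le n/60$ and $b\le m$, so the size conditions of Theorem 4.1 hold.

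First let $d:=\lfloor\tau_2/60\rfloor$, and suppose $d\ge4$. We claim that $(p_1,p_2,y_1^2)\trianglelefteq Q$ for all forms $p_1,p_2$ on $\mathbb R^d$ with $p_1$ positive semidefinite. By taking limits, it suffices to treat positive definite $p_1$. Choose a plane attaining $\tau_2$ and, using $t\ge3$, a three-dimensional subspace of $V$ containing it. If all nonzero members of this subspace have rank at least $24d$, the claim follows from Lemma 4.5 with $k=3$.

Otherwise some $q_3\in V\setminus\{0\}$ has rank less than $24d$. On $\ker q_3$, the nonzero members of the plane have rank at least $12d$. Lemma 4.5 with $k=2$ gives $q_1,q_2$ in the plane and $X:\mathbb R^d\to\ker q_3$ with $q_j\circ X=p_j$, after scaling $q_1$. Take $v$ with $q_3(v)\ne0$, and put $X_\epsilon y:=Xy+\epsilon y_1v$. Then
$$\Big(q_1,\ q_2,\ \frac{q_3}{\epsilon^2q_3(v)}\Big)\circ X_\epsilon\longrightarrow(p_1,p_2,y_1^2),$$
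which proves the claim.

Lemma 4.3(c) and Theorem 4.1 with $b=0$ now give $d\le\nu+4$. This also holds when $d<4$. Therefore
$$\tau_2<60(\nu+5)\le135\nu.\tag{8}$$

Next let $d:=\lfloor\tau_5/70\rfloor$. If $d\le5$, then $m\tau_5\le420\nu$. Suppose $d\ge6$, and let $V_0$ attain $\tau_5$. Lemma 2.5 shows that $m\ge5$. Define a subspace $E$ and an integer $b$ as follows.

- If $m\le4d$, put $E:=\ker J_z$ and $b:=m-4$.
- If $m>4d$, put $E:=\{x:q(z,x)=0\text{ for all }q\in V_0\}$ and $b:=m-d-4$.

In both cases $\operatorname{codim}E\le4d$ and $b+1\ge2m/5$. The nonzero members of $V_0$ have rank at least $60d$ on $E$. Let $q_1,\dots,q_5$ be the basis given by Lemma 4.5 on $E$.

Choose three independent combinations of $q_2,\dots,q_5$ that vanish at $z$, and write them as $YQ$. By Lemma 4.5, there is $X:\mathbb R^d\to E$ such that $YQX$ is the quadratic part of the model in Lemma 4.3(b). We have $YQ(z)=0$, $YJ_zX=0$ and $\operatorname{rank}(YJ_z)\le3$. The rank of $J_zX$ is zero for the first choice of $E$ and at most $d$ for the second.

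Lemma 4.4 and Theorem 4.1 give $\frac25m(d-3)\le\frac54\nu$. Since $\tau_5<70(d+1)\le\frac{490}3(d-3)$, we obtain $m\tau_5\le511\nu$. Together with (8) and Lemma 4.6, this gives $\varrho\le916\nu$. ∎

Examples 4.1 and 4.2 show that neither the linear growth in Theorem 4.2 nor the exponential growth in Theorem 3.1 can be improved, apart from the constants. The hypothesis $t\ge3$ is needed. Indeed, two sums of squares in disjoint sets of variables have arbitrarily large reduced rank, while $\nu\le4$.

**Theorem 4.3** Let $\mathcal F$ be a family of tensors with symmetric slices, of arbitrary dimensions. The following are equivalent.

(i) There is one positive exponent with which every solvable QCP with tensor in $\mathcal F$ has a natural residual error bound on compact sets.

(ii) The same holds for the violation measure $\psi(x):=\|[-x]_+\|+\|[-F(x)]_+\|+|x^{\mathsf T}F(x)|$.

(iii) The reduced rank is bounded on $\{\mathcal A\in\mathcal F:\operatorname{rank}_1(\mathcal A)\ge3\}$.

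The exponent in (i) can be taken to be $1/2$ if and only if $\operatorname{rank}_1(\mathcal A)\le1$ for all $\mathcal A\in\mathcal F$.

*Proof* Theorems 3.1 and 4.2 give the equivalence of (i) and (iii). Theorem 3.1 and Proposition 4.1 give the last assertion.

On a compact set, $\psi\le Cr$. Conversely, each $x_iF_i(x)$ is at least $-C\psi$, and their sum is at most $\psi$. So $|x_iF_i(x)|\le C\psi$ for every $i$, and hence $r^2\le C\psi$. Thus (i) and (ii) are equivalent. ∎

## 5 Conclusions

An exponent that is valid for all matrices and vectors forces a low rank decomposition of the tensor. It always bounds the mode-1 rank. Once the mode-1 rank is at least three, it also bounds the reduced rank. Conversely, bounded reduced rank, or mode-1 rank at most two, gives an exponent independent of the dimension. This settles the constant exponent question of [9] for structures imposed on the tensor alone.

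The numerical constants have not been optimized, and the factor $\kappa$ in (1) may depend on all the data. The examples show that $\varrho$ does not determine $\nu$ within the range from linear to exponential growth, so a finer invariant would be needed for that. Structures that also restrict $B$ and $c$, such as monotonicity of $F$, are not covered by the classification.

## References

1. Wang J., Hu S., Huang Z.-H.: Solution sets of quadratic complementarity problems. J. Optim. Theory Appl. 176, 120–136 (2018)
2. Huang Z.-H., Qi L.: Formulating an n-person noncooperative game as a tensor complementarity problem. Comput. Optim. Appl. 66, 557–576 (2017)
3. Hoffman A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Stand. 49, 263–265 (1952)
4. Robinson S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Study 14, 206–214 (1981)
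5. D'Acunto D., Kurdyka K.: Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. Ann. Polon. Math. 87, 51–61 (2005)
6. Li G., Mordukhovich B.S., Pham T.S.: New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors. Math. Program. 153, 333–362 (2015)
7. Basu S., Mohammad-Nezhad A.: Improved effective Łojasiewicz inequality and applications. arXiv:2211.10034 (2022)
8. Pham T.S., Nguyen C.H.: Complementary problems with polynomial data. arXiv:1908.00332 (2019)
9. Hu S., Wang J., Huang Z.-H.: Error bounds for the solution sets of quadratic complementarity problems. J. Optim. Theory Appl. 179, 983–1000 (2018)
10. Wang T., Pang J.-S.: Global error bounds for convex quadratic inequality systems. Optimization 31, 1–12 (1994)
11. Luo Z.-Q., Sturm J.F.: Error bounds for quadratic systems. In: Frenk H. et al. (eds.) High Performance Optimization, 383–404. Kluwer (2000)
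12. Jiang R., Li X.: Hölderian error bounds and Kurdyka–Łojasiewicz inequality for the trust region subproblem. Math. Oper. Res. 47, 3025–3050 (2022)
13. Lancaster P., Rodman L.: Canonical forms for Hermitian matrix pairs under strict equivalence and congruence. SIAM Rev. 47, 407–443 (2005)
14. Tverberg H.: A generalization of Radon's theorem. J. London Math. Soc. 41, 123–128 (1966)
15. Brešar M., Šemrl P.: On locally linearly dependent operators and derivations. Trans. Amer. Math. Soc. 351, 1257–1275 (1999)
16. Borwein J.M., Preiss D.: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans. Amer. Math. Soc. 303, 517–527 (1987)
17. Arnold V.I., Gusein-Zade S.M., Varchenko A.N.: Singularities of Differentiable Maps, vol. I. Birkhäuser (1985)
18. Knill E., Laflamme R., Viola L.: Theory of quantum error correction for general noise. Phys. Rev. Lett. 84, 2525–2528 (2000)
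19. Li C.-K., Poon Y.-T.: Generalized numerical ranges and quantum error correction. J. Operator Theory 66, 335–351 (2011)
20. Cohen A., Moshkovitz G.: Structure vs. randomness for bilinear maps. Discrete Anal. (2022)
21. Briët J., Christandl M., Leigh I., Shpilka A., Zuiddam J.: Discreteness of asymptotic tensor ranks. arXiv:2306.01718 (2023)
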